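# Douglas-Rachford method for a tame set and a smooth solid: local convergence without transversality

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the undamped Douglas-Rachford algorithm in a Euclidean space, reflecting first in a closed set $A$ and then in a solid set $B$ with $C^{1,1}$ boundary. Neither set need be convex. If the data are semialgebraic, or definable in an o-minimal structure, we prove that the algorithm converges from every start near any point of $A\cap B$, and that the projections of the iterates onto $A$ converge to a solution. No regularity of $A$ and no transversality are assumed. The proof uses a Lyapunov function that is valid for every closed set $A$ while the iteration stays near the two sets. We also show that the solids with a uniform two-sided ball condition are exactly the proper closed sets $B$ that exclude cycles within some fixed distance of $B$, for every $A$. Examples show that local convergence can fail if $A$ is not definable or if $B$ has a conical point.

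**Keywords:** Douglas-Rachford algorithm, non-convex feasibility problem, Lyapunov function, Kurdyka-Łojasiewicz inequality, positive reach.
**Mathematics Subject Classification 2020:** 90C26, 65K05, 49J52

## 1 Introduction

The *Douglas-Rachford algorithm (DRA)* looks for a common point of two closed sets $A$ and $B$. It reflects the current point in $A$, reflects the result in $B$, and averages with the current point. The scheme goes back to Douglas and Rachford [1], and its convergence for intersecting convex sets to Lions and Mercier [2].

For non-convex sets, convergence theorems are mainly of two kinds. Those of the first kind are local and restrict both sets. Hesse and Luke [3] and Phan [4] obtain linear convergence for super-regular sets that meet transversally. Bauschke and Noll [5] treat finite unions of convex sets.

Theorems of the second kind exploit a particular geometry. They cover a sphere and a line [6, 7], a hyperplane and the graph of a suitable function [8], and a half-space and a compact set [9]. Srivastava and Pattanaik [10] studied a unit circle and a unit disc centered on it, by following the iterates through four regions of the plane.

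For alternating projections, Noll and Rondepierre [11] proved local convergence without transversality, for subanalytic sets of which one is mildly regular. Arguments of Łojasiewicz type also apply to Douglas-Rachford splitting when one indicator function is replaced by a smooth function and the step size is restricted [12]. That is a damped iteration, and its merit function does not cover DRA itself. We know of no comparable theorem for DRA with a general semialgebraic set.

In this paper we keep only one feature of the problem in [10]: the second set is a solid with a smooth boundary. Our main result, Theorem 4.2, is the following.

> Let $\bar x\in A\cap B$. Suppose that, near $\bar x$, the set $A$ is tame (for example, semialgebraic) and $B$ is given by one tame $C^{1,1}$ inequality with nonzero gradient. Then every DRA sequence starting close enough to $\bar x$ converges with finite length, and its projections onto $A$ converge to a point of $A\cap B$.

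The set $A$ may have cusps, crossings and pieces of different dimensions, and it may touch $B$ to any order. Nearest points may be chosen arbitrarily. For example, $A$ may consist of sparse vectors or low-rank matrices, and $B$ may be a noise constraint $\|Mx-y\|\le\varepsilon$ with $\varepsilon$ above the least residual.

We prove four further results for solids $B$ that have an inner and an outer tangent ball of radius $R$ at each boundary point.

- For any closed $A$, an orbit whose reflected points stay within $R/20$ of $B$ has summable infeasibility (Theorem 4.1). If the sets are tame and the orbit is bounded, it converges (Theorem 4.3).
- If $A$ is closed and has slope at least $\alpha$ relative to $B$, then from an explicit region DRA reduces the infeasibility by a factor $\varepsilon$ in $O(1/\alpha+\log(1/\varepsilon))$ steps (Theorem 4.4).
- If $B$ is convex, and $A$ is small and enters $B$ deeply enough, then Theorems 4.1 and 4.3 apply from every starting point (Proposition 4.2).
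- Conversely, every nonempty proper closed set without such tangent balls admits a cycle, with a two-point set $A$, whose reflected points are within $3R$ of it (Theorem 4.5).

The closest earlier work is that of Aragón Artacho, Borwein and Tam [9]. For a half-space, they show that once the iterates have entered it, they sink deeper as long as their projections onto $A$ remain infeasible, while that infeasibility does not increase. Our Proposition 3.1 is a curved counterpart of these two facts. The finite-length argument adapts the Kurdyka-Łojasiewicz method of [13]. The new difficulty is that DRA generates its own step size, which can vanish or grow.

Section 2 collects the geometric tools. Section 3 constructs the Lyapunov function. Section 4 proves the theorems, and the appendix gives two counterexamples.

## 2 Preliminaries and Notations

Let $X$ be a Euclidean space, and let $A,B\subset X$ be nonempty closed sets with $B\ne X$. The problem is

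$$\text{Find}\quad x\in A\cap B. \tag{2.1}$$

We write $t_+=\max\{t,0\}$. For a closed set $C$, let $P_C(y)$ be the set of points of $C$ nearest to $y$. The proximal normal cone $N_C(c)$ consists of the vectors $v$ such that $c\in P_C(c+tv)$ for some $t>0$. Equivalently, there is an $M$ with $\langle v,c'-c\rangle\le M\|c'-c\|^2$ for all $c'\in C$.

**Definition 2.1.** Let $R>0$. The set $B$ is an *$R$-smooth solid* if for every $b\in\partial B$ there is a unit vector $\nu(b)$ such that the open ball of radius $R$ about $b-R\nu(b)$ lies in $B$, and the open ball of radius $R$ about $b+R\nu(b)$ misses $B$.

Examples are half-spaces, closed balls of radius $R$, complements of open balls of radius $R$, and closed $R$-neighborhoods of proper closed convex sets. Suppose that $G:X\to\mathbb R$ has an $M$-Lipschitz gradient and $\|\nabla G\|\ge m>0$ on $\{G=0\}$. Then $\{G\le0\}$ satisfies the definition with $R=m/M$, because $|G(b+v)-\langle\nabla G(b),v\rangle|\le M\|v\|^2/2$ when $G(b)=0$.

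**In the proofs about an $R$-smooth solid we rescale so that $R=1$.** Put

$$f(y):=\operatorname{dist}(y,B)-\operatorname{dist}(y,X\setminus B),\qquad \Omega:=\{y: |f(y)|\le\tfrac12\}.$$

The signed distance $f$ is $1$-Lipschitz. The following facts are classical, and we prove them to fix the constants.

**Lemma 2.1.** *Let $B$ be a $1$-smooth solid. Then $f$ has a unit gradient $g(y)$ at each $y\in\Omega$. For $y,y'\in\Omega$ and $v\in X$,*

$$|f(y+v)-f(y)-\langle g(y),v\rangle|\le\|v\|^2, \tag{2.2}$$

$$\|g(y)-g(y')\|\le2\|y-y'\|. \tag{2.3}$$

*If $|f(y)+t|\le\frac12$, then $f(y+tg(y))=f(y)+t$ and $g(y+tg(y))=g(y)$. If $f(y)>0$, then $P_B(y)=\{y-f(y)g(y)\}$.*

*Proof.* The two balls at $b$ give $f(b+t\nu(b))=t$ for $|t|\le1$. Let $y\in\Omega$, and let $b$ be a nearest point of $\partial B$. If $y\ne b$, the open ball about $y$ with $b$ on its boundary is disjoint from one of the two balls at $b$, and so is tangent to it. Hence $y=b+f(y)\nu$, where $\nu=\nu(b)$, and $f(y\pm\nu/2)=f(y)\pm\frac12$. Since $t\le t^2+\frac14$ for all real $t$,

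$$f(y+v)\le f(y)-\tfrac12+\|v+\nu/2\|\le f(y)+\langle\nu,v\rangle+\|v\|^2.$$

Comparison with $y+\nu/2$ gives the lower bound in the same way. Thus (2.2) holds with $g(y)=\nu$. In particular, $b$ is unique, and the last two assertions follow.

Let $\nu'=g(y')$ and $\tau=f(y)-f(y')$. Comparing $f$ at $y\pm\nu/2$ and $y'\mp\nu'/2$ gives $\|y-y'\pm(\nu+\nu')/2\|\ge|\tau\pm1|$. Squaring and adding,

$$\|y-y'\|^2\ge1-\tfrac14\|\nu+\nu'\|^2=\tfrac14\|\nu-\nu'\|^2. \qquad\blacksquare$$

For $a\in A\cap\Omega$, define the *slope* of $A$ relative to $B$ by

$$s(a):=\operatorname{dist}(-g(a),N_A(a))\in[0,1].$$

It is unchanged by rescaling. For a line and a half-plane, it is the sine of the angle between the line and the edge of the half-plane.

Fix an o-minimal structure on the real field. A set or function is *tame* if it is definable in this structure; see [14]. The semialgebraic sets and the globally subanalytic sets are two such classes. A *gauge* is a continuous concave function $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$ that is $C^1$ on $(0,\infty)$ and has $\varphi'\ge1$.

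**Lemma 2.2.** *Let $A$ be tame, let $B$ be a tame $1$-smooth solid, and let $K$ be a ball. There are $\eta\in(0,\frac12]$ and a gauge $\varphi$ such that*

$$\varphi'(|f(a)|)\,s(a)\ge1 \tag{2.4}$$

*for all $a\in A\cap K$ with $0<|f(a)|<\eta$.*

*Proof.* We use the following theorem of Bolte, Daniilidis, Lewis and Shiota [14, Theorem 11]. For a tame lower semicontinuous $F:X\to\mathbb R\cup\{+\infty\}$, there are $\eta>0$ and a tame, continuous, strictly increasing $\psi$ on $[0,\eta)$, of class $C^1$ on $(0,\eta)$ and with $\psi(0)=0$, such that

$$\psi'(|F(a)|)\|\xi\|\ge1$$

whenever $a\in K$, $0<|F(a)|<\eta$, and $\xi$ is a Fréchet subgradient of $F$ at $a$.

Take $F=f$ on $A$ and $F=+\infty$ elsewhere. For $a\in A\cap\Omega$, every element of $g(a)+N_A(a)$ is a Fréchet subgradient. A tame function of one variable is monotone near $0$. After decreasing $\eta$, we may therefore assume that $\eta\le\frac12$ and that $\psi'$ is defined and monotone on $(0,\eta]$. The function with $\varphi(0)=0$ and

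$$\varphi'(t)=1+\max\{\psi'(\min\{t,\eta\}),\psi'(\eta)\}$$

is the required gauge. ∎

## 3 Algorithm

A *DRA sequence* is any sequence generated from $x_0\in X$ by

$$a_n\in P_A(x_n),\qquad z_n=2a_n-x_n,\qquad b_n\in P_B(z_n),\qquad x_{n+1}=x_n+b_n-a_n. \tag{3.1}$$

All our results concern this order of the reflections. The points $a_n$ are the *shadows*. The sequence *terminates* if some $x_n$ lies in $A\cap B$, in which case it is constant from then on. Its *length* is

$$\sum_{n\ge0}\big(\|x_{n+1}-x_n\|+\|a_{n+1}-a_n\|\big).$$

If the length is finite, then $x_n\to x^*$, $a_n\to a^*$ and $b_n\to a^*$ for some $x^*,a^*$. Passing to the limit in (3.1) gives $a^*\in P_A(x^*)\cap P_B(2a^*-x^*)$. Thus $x^*$ is a fixed point of the iteration and $a^*$ solves (2.1).

Put

$$w_n:=a_n-x_n,\qquad d_n:=\operatorname{dist}(z_n,B),\qquad f_n:=f(a_n).$$

Since $x_{n+1}=a_n-(z_n-b_n)$ and $a_n\in A$, we always have

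$$\|w_{n+1}\|\le d_n,\qquad\|a_{n+1}-a_n\|\le2d_n. \tag{3.2}$$

Now let $B$ be a $1$-smooth solid. We call step $n$ *short* if $\|w_n\|\le\frac1{20}$ and $d_n\le\frac1{20}$. A short step with $d_n>0$ satisfies

$$a_{n+1}\in P_A\big(a_n-d_n\,g(z_n)\big).$$

This is a projected gradient step for $f$ on $A$ with step size $d_n$, except that the gradient is evaluated at $z_n$ rather than at $a_n$. We add the squared error to $f$:

$$e_n:=\begin{cases}\|g(z_n)-g(a_n)\|&d_n>0,\\0&d_n=0,\end{cases}\qquad V_n:=f_n+\tfrac14e_n^2,\qquad D_n:=V_n-V_{n+1}.$$

The proof below shows that $V_n$ and $V_{n+1}$ are defined whenever step $n$ is short. By (2.3),

$$f_n\le V_n\le f_n+\|w_n\|^2. \tag{3.3}$$

**Proposition 3.1.** *Let $A$ be any closed set and $B$ a $1$-smooth solid. If step $n$ is short, then $D_n\ge0$ and*

$$\|a_{n+1}-a_n\|^2\le5d_nD_n, \tag{3.4}$$

$$f_{n+1}\ge V_{n+1}-D_n, \tag{3.5}$$

$$d_n+V_n-5D_n\le d_{n+1}\le(d_n+f_{n+1})_+, \tag{3.6}$$

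$$\|x_{n+2}-x_{n+1}\|\le8\sqrt{d_nD_n}+|d_{n+1}-d_n|. \tag{3.7}$$

*If moreover $d_n>0$, then $a_{n+1}\in\Omega$ and*

$$d_n\,s(a_{n+1})^2\le13D_n. \tag{3.8}$$

*Proof.* **Case 1.** $d_n=0$.

Here $x_{n+1}=a_n=a_{n+1}=z_{n+1}$ and $d_{n+1}=(f_n)_+\le\frac1{20}$. Hence $e_n=e_{n+1}=D_n=0$ and $\|x_{n+2}-x_{n+1}\|=d_{n+1}$. All the assertions follow.

**Case 2.** $d_n>0$.

By (3.2), $|f_n|\le\frac2{20}$, $|f_{n+1}|\le\frac4{20}$ and $|f(z_{n+1})|\le\frac5{20}$. So $z_n,a_n,a_{n+1},z_{n+1}\in\Omega$. Abbreviate

$$d=d_n,\quad e=e_n,\quad\nu=g(z_n),\quad g=g(a_{n+1}),\quad u=a_{n+1}-a_n.$$

We have $w_{n+1}=u+d\nu$, so (3.2) gives $\langle\nu,u\rangle\le-\|u\|^2/(2d)$. By (2.2) at $a_n$,

$$f_{n+1}-f_n\le-\frac{\|u\|^2}{2d}+e\|u\|+\|u\|^2. \tag{3.9}$$

Let $y=a_{n+1}+dg$. By Lemma 2.1, $f(y)=f_{n+1}+d$ and $g(y)=g$. Put

$$v:=z_{n+1}-y=w_{n+1}-dg=u+d(\nu-g).$$

By (2.3), $\|\nu-g\|\le e+2\|u\|$ and $e_{n+1}\le2\|v\|$. Thus $\|v\|\le\frac{11}{10}\|u\|+de$, and

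$$\tfrac14e_{n+1}^2\le\|v\|^2\le\tfrac52\|u\|^2+2d^2e^2. \tag{3.10}$$

Combine (3.9), (3.10) and $e\|u\|\le2\|u\|^2+e^2/8$. Since $d\le\frac1{20}$, we obtain

$$D_n\ge\Big(\frac1{2d}-\frac{11}2\Big)\|u\|^2+\Big(\frac18-2d^2\Big)e^2\ge\frac{\|u\|^2}{5d}+\frac{e^2}{10}. \tag{3.11}$$

This proves $D_n\ge0$ and (3.4). Together with (3.10), it gives

$$\|v\|^2\le13dD_n\le D_n,$$

and (3.5) follows. Since $-w_{n+1}/d\in N_A(a_{n+1})$, we have $s(a_{n+1})\le\|v\|/d$, which proves (3.8).

The upper bound in (3.6) follows from $f(z_{n+1})\le f_{n+1}+\|w_{n+1}\|$. For the lower bound, (2.2) at $a_{n+1}$ gives $\langle g,u\rangle\ge f_{n+1}-f_n-\|u\|^2$. Also,

$$\langle g,\nu-g\rangle=-\tfrac12\|\nu-g\|^2\ge-e^2-4\|u\|^2.$$

Using (2.2) at $y$, and then (3.10) and (3.11), we get

$$\begin{aligned}d_{n+1}\ge f(y+v)&\ge f_{n+1}+d+\langle g,v\rangle-\|v\|^2\\&\ge d+2f_{n+1}-f_n-4\|u\|^2-2de^2\\&\ge d+2f_{n+1}-f_n-20dD_n.\end{aligned}$$

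Now $f_{n+1}\ge V_n-2D_n$ by (3.5), while $f_n\le V_n$ and $20d\le1$. This proves (3.6).

Finally, $x_{n+2}-x_{n+1}=w_{n+1}-(z_{n+1}-b_{n+1})$. If $d_{n+1}=0$, this vector has norm at most $d$. Otherwise it equals

$$v+(d-d_{n+1})g+d_{n+1}\big(g-g(z_{n+1})\big),$$

whose norm is at most $2\|v\|+|d-d_{n+1}|$. This proves (3.7). ∎

## 4 Main Results

### 4.1 Behavior of the shadows for an arbitrary closed set

We first show that DRA can fail to approach feasibility only by returning, infinitely often, to a definite distance from $B$.

**Theorem 4.1.** *Let $A$ be any closed set and $B$ an $R$-smooth solid. If a DRA sequence satisfies $d_n\le R/20$ for all large $n$, then*

$$\sum_n\operatorname{dist}(a_n,B)<\infty\quad\text{and}\quad\sum_n\|x_{n+1}-x_n\|^2<\infty.$$

*In particular, every cluster point of the shadows lies in $A\cap B$.*

*Proof.* By (3.2), we may discard finitely many terms and assume that all steps are short.

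Suppose that $V_m<0$ for some $m$. Then $f_n\le V_m$ for $n\ge m$, and (3.6) gives $d_{n+1}\le(d_n+V_m)_+$. So $d_n=0$ for some $n\ge m$. Then $x_{n+1}=a_n\in A\cap B$, and the sequence terminates.

Otherwise $0\le D_n\le V_n$ for all $n$. Summing (3.6) gives $\sum V_n\le\frac1{20}+5V_0$. Also, (3.4), (3.6) and (3.7) give

$$\|a_{n+1}-a_n\|\le\sqrt{V_n},\quad|d_{n+1}-d_n|\le4V_n,\quad\|x_{n+2}-x_{n+1}\|\le2\sqrt{V_n}+4V_n. \tag{4.1}$$

Since $\operatorname{dist}(a_n,B)\le V_n$, both series converge. ∎

### 4.2 Convergence for a tame set

To obtain local convergence, we must show that the steps remain short. By (3.6), the step size grows at a rate close to $V_n$ whenever $V_n$ stalls. By (3.8), a larger step size forces faster descent. The next lemma shows that $V_n$ falls before the step size becomes large.

**Lemma 4.1.** *Let $B$ be a $1$-smooth solid and $\varphi$ a gauge. For $0<\sigma\le1$, put*

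$$\mu:=2\sigma+56\varphi(2\sigma),\qquad\lambda:=20\varphi(\mu)+4\sqrt\mu.$$

*Suppose that $\|w_0\|\le\sigma$, that $f_0\le\sigma$, and that steps $0,\dots,N-1$ are short, where $N\ge1$.*

*(i) If (2.4) holds at each of $a_1,\dots,a_N$ at which $f>0$, then*

$$\max_{n\le N}d_n\le\mu\quad\text{and}\quad\sum_{n<N}|d_{n+1}-d_n|\le2\mu.$$

*(ii) If, in addition, $f_0\ge-\sigma$, the points $a_1,\dots,a_N$ lie in $\Omega$, and (2.4) holds at each of them at which $f<0$, then*

$$\sum_{n<N}\sqrt{d_nD_n}\le\lambda.$$

*Proof.* We have $d_0\le2\sigma$, and $V_0\le2\sigma$ by (3.3). For $i\ge0$, put

$$v_i=2\sigma(3/4)^i,\qquad\kappa_i=\varphi'(v_i/2),\qquad I_i=\{n\le N:v_{i+1}<V_n\le v_i\}.$$

Concavity gives $\varphi(v_i/2)-\varphi(v_{i+1}/2)\ge\kappa_iv_i/8$. Therefore

$$\sum_i\kappa_iv_i\le8\varphi(2\sigma). \tag{4.2}$$

(i) Since $V_n$ is nonincreasing, a nonempty $I_i$ has the form $\{m,\dots,m+k\}$, and $\sum_{n=m}^{m+k-1}D_n<v_i/4$. For $m\le n<m+k$, inequality (3.5) gives $f_{n+1}>v_i/2$. Hence (2.4) and (3.8) give

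$$d_n\le13\kappa_i^2D_n\qquad(m\le n<m+k). \tag{4.3}$$

On the other hand, summing (3.6) gives

$$d_{m+j}\ge\tfrac34jv_i-\tfrac54v_i\ge\tfrac34(j-2)v_i\qquad(0\le j\le k).$$

If $k\ge3$, it follows that

$$\tfrac38(k-3)^2v_i\le\sum_{j=0}^{k-1}d_{m+j}\le\tfrac{13}4\kappa_i^2v_i.$$

Thus $I_i$ has at most $4+3\kappa_i\le7\kappa_i$ elements. By (4.2),

$$\sum_{n\le N}(V_n)_+\le56\varphi(2\sigma).$$

By (3.6), $(d_{n+1}-d_n)_+\le(V_{n+1})_+$. Since $d_0\le2\sigma$ and $d_N\ge0$, both assertions follow.

(ii) If $d_n>0$ and $n<N$, then $f_n>-\|w_n\|\ge-\mu$, so $f_{n+1}\ge-3\mu$ by (3.2). If $d_n=0$, then $f_{n+1}=f_n$. Hence $-3\mu\le V_n\le\mu$ for all $n\le N$. We split the indices $n<N$ into four classes.

**Case 1.** Both $n$ and $n+1$ lie in the same $I_i$. By (4.3), $\sqrt{d_nD_n}\le4\kappa_iD_n$. These indices contribute at most $\sum\kappa_iv_i\le8\varphi(\mu)$.

**Case 2.** $n\in I_i$ and $0\le V_{n+1}\le v_{i+1}$. There is at most one such $n$ for each $i$. The contribution is at most $\sum\sqrt{v_i/20}\le2\sqrt\mu$.

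**Case 3.** $V_n>0>V_{n+1}$. There is at most one such $n$, and it contributes at most $2\sqrt\mu$.

**Case 4.** $V_n\le0$. If $d_nD_n>0$, then $f_{n+1}\le V_{n+1}<0$. By (2.4), (3.8) and concavity,

$$\sqrt{d_nD_n}\le4\varphi'(|V_{n+1}|)D_n\le4\big(\varphi(|V_{n+1}|)-\varphi(|V_n|)\big).$$

These indices contribute at most $4\varphi(3\mu)\le12\varphi(\mu)$.

The four contributions add up to at most $\lambda$. ∎

**Theorem 4.2.** *Let $A,B$ be closed and $\bar x\in A\cap B$. Suppose that, for some closed ball $K$ of positive radius about $\bar x$, the set $A\cap K$ is tame and*

$$B\cap K=\{y\in K:G(y)\le0\},$$

*where $G$ is a tame function with Lipschitz gradient on $K$ and $\nabla G(\bar x)\ne0$.*

*Then for every $\varepsilon>0$ there is an $r>0$ such that every DRA sequence with $\|x_0-\bar x\|\le r$ has length at most $\varepsilon$. In particular, it converges to a fixed point, and its shadows converge to a point of $A\cap B$.*

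*Proof.* If $\|x_0-\bar x\|\le r$, then $\|w_0\|\le r$, $\|a_0-\bar x\|\le2r$ and $\|z_0-\bar x\|\le3r$. If $G(\bar x)<0$ and $r$ is small, then $x_1=a_0\in A\cap B$ and the length is at most $r$. So assume that $G(\bar x)=0$, which implies $\bar x\in\partial B$.

**Case 1.** $A$ is tame and $B$ is a tame $1$-smooth solid.

By Lemma 2.2, there are a gauge $\varphi$ and a ball $U\subset\Omega$ about $\bar x$ such that (2.4) holds at all points of $A\cap U$ with $f\ne0$. Put $\sigma=2r$, and define $\mu,\lambda$ as in Lemma 4.1. They tend to $0$ with $r$. Choose $r$ so that $\mu\le\frac1{20}$ and $\sigma+3\lambda+2\mu$ is less than the radius of $U$.

We claim that, for every $N\ge1$, steps $0,\dots,N-1$ are short and $a_0,\dots,a_N\in U$. For $N=1$ this follows from $d_0\le2\sigma\le\mu$ and (3.2). If it holds for $N$, then Lemma 4.1(i) gives $d_N\le\mu$ and $\|w_N\|\le\mu$, so step $N$ is short. By Lemma 4.1(ii), (3.4) and (3.2),

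$$\|a_{N+1}-\bar x\|\le\sigma+3\lambda+2\mu.$$

This proves the claim.

Lemma 4.1 therefore applies for all $N$. By (3.4), (3.7) and $\|x_1-x_0\|\le2\mu$, the length is at most $11\lambda+4\mu$. This tends to $0$ with $r$.

**Case 2.** The general case.

Translate so that $\bar x=0$, and let $\ell(y)=\langle\nabla G(0),y\rangle$. Choose a semialgebraic $C^2$ function $\chi$ equal to $1$ for $\|y\|\le1$ and to $0$ for $\|y\|\ge2$. For small $\rho>0$, put

$$\tilde G(y)=\ell(y)+\chi(y/\rho)\big(G(y)-\ell(y)\big),$$

where the last term is zero outside $K$. This function is tame and has a globally Lipschitz gradient. Moreover, $\|\nabla\tilde G-\nabla G(0)\|=O(\rho)$ uniformly on $X$. For small $\rho$, the set $B'=\{\tilde G\le0\}$ is therefore a tame $R$-smooth solid for some $R>0$, and it agrees with $B$ near $0$. Put $A'=A\cap K$.

There is a neighborhood of $0$ on which $P_A=P_{A'}$ and $P_B=P_{B'}$. By Case 1, for small $r$ the points $x_n,z_n$ of every DRA sequence for $(A',B')$ with $\|x_0\|\le r$ remain in this neighborhood. By induction on $n$, every DRA sequence for $(A,B)$ with $\|x_0\|\le r$ is also one for $(A',B')$. The result follows from Case 1. ∎

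**Theorem 4.3.** *Let $A$ be tame and closed, and let $B$ be a tame $R$-smooth solid. Every bounded DRA sequence with $d_n\le R/20$ for all large $n$ has finite length.*

*Proof.* Suppose that the sequence does not terminate. The proof of Theorem 4.1 gives $V_n\to0$, so $f_n\to0$ by (3.3) and (3.5). Apply Lemma 2.2 to a ball containing all the shadows. After discarding finitely many terms, the hypotheses of Lemma 4.1 hold for every $N$, with $\sigma=1$. Now use (3.4) and (3.7). ∎

**Proposition 4.1.** *In the setting of Theorem 4.1, suppose that there are $c>0$ and $\theta\in[\frac12,1)$ such that $s(a_n)\ge c\operatorname{dist}(a_n,B)^\theta$ for all large $n$ with $a_n\notin B$. If $\theta=\frac12$, then $x_n$ and $a_n$ converge at a geometric rate. If $\theta>\frac12$, then*

$$\operatorname{dist}(a_n,B)=O\big(n^{-1/(2\theta-1)}\big).$$

*Proof.* We may assume that all steps are short and that the sequence does not terminate. Then $V_n\ge0$, $\sum V_n<\infty$, and $d_n$ converges by (4.1).

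If $d_n\to0$, put $S_n=\sum_{k\ge n}V_k$. Summing (3.6) from $n$ onwards gives $S_n\le5V_n$. Hence $S_{n+1}\le\frac45S_n$, and $V_n$ decays geometrically.

Suppose that $\lim d_n>0$. By (3.5), either $D_n\ge V_n/4$ or $f_{n+1}>V_n/2$. Using (3.8) in the second case, we get $V_{n+1}\le V_n-c'V_n^{2\theta}$ for some $c'>0$ and all large $n$. For $\theta=\frac12$ this is geometric decay. For $\theta>\frac12$, convexity gives $V_{n+1}^{1-2\theta}\ge V_n^{1-2\theta}+(2\theta-1)c'$ as long as $V_{n+1}>0$.

The assertions now follow from (4.1) and $\operatorname{dist}(a_n,B)\le V_n$. ∎

**Remark 4.1.** For semialgebraic data, the function $\psi$ in Lemma 2.2 satisfies $\psi'(t)=O(t^{-\theta})$ for some $\theta\in[\frac12,1)$. So Proposition 4.1 gives a rate in Theorems 4.2 and 4.3.

### 4.3 Convergence assuming a lower bound on the slope

In this subsection we drop tameness and obtain an explicit region of convergence. The constants do not depend on the dimension.

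**Theorem 4.4.** *Let $A$ be any closed set and $B$ an $R$-smooth solid. Let $0<\alpha\le1$ and $0<\sigma\le\alpha R/2500$. Suppose that $s(a)\ge\alpha$ for all $a\in A$ with $0<\operatorname{dist}(a,B)\le2\sigma$.*

*Then every DRA sequence with $\operatorname{dist}(x_0,A)\le\sigma$ and $\operatorname{dist}(a_0,B)\le\sigma$ has finite length. Moreover, for $0<\varepsilon\le1$,*

$$\operatorname{dist}(a_n,B)\le\varepsilon\sigma\quad\text{whenever}\quad n\ge\frac{23}\alpha+21\log_2\frac2\varepsilon.$$

*Proof.* Use Lemma 4.1(i) with $\varphi(t)=t/\alpha$, for which $\mu\le114\sigma/\alpha<\frac1{20}$. As long as the steps are short, $f_n\le V_0\le2\sigma$, so the slope hypothesis applies. By induction, all steps are short.

Suppose that $V_N>0$, and put $\Lambda=\log_2(V_0/V_N)$. We claim that

$$N\le23/\alpha+21\Lambda. \tag{4.4}$$

Let $m\ge0$ be the least multiple of $20$ such that $m+20>N$ or $V_{m+20}>V_m/2$. Then $m\le N$ and $V_m\le2^{-m/20}V_0$, so $m\le20\Lambda$. Put $k=\lceil20/\alpha\rceil\le21/\alpha$. If $N\le m+k$, then (4.4) holds.

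Otherwise $V_{m+20}>V_m/2$, so $\sum_{j=m}^{m+19}V_j\ge10V_m$. For $m+k\le n<N$, summing (3.6) gives

$$d_n\ge\sum_{j=m}^{n-1}V_j-5V_m\ge\frac12\sum_{j=m}^{n-1}V_j\ge\frac{10}\alpha V_{m+k}.$$

At most $\Lambda$ of these indices satisfy $D_n\ge V_n/2$. For each of the others, (3.5) gives $f_{n+1}>0$, and (3.8) gives $D_n\ge\frac{10}{13}\alpha V_{m+k}$. The sum of these $D_n$ is at most $V_{m+k}$, so there are at most $2/\alpha$ of them. Thus $N\le m+k+\Lambda+2/\alpha$, which proves (4.4).

The stated bound follows from (4.4), $V_0\le2\sigma$ and $\operatorname{dist}(a_n,B)\le(V_n)_+$. If the sequence does not terminate, then $V_n$ is nonnegative and decays geometrically, so the length is finite by (4.1). ∎

**Remark 4.2.** For a line crossing the edge of a half-plane at a small angle $\arcsin\alpha$, each round of alternating projections multiplies the infeasibility by $1-\alpha^2$. That method therefore needs on the order of $\alpha^{-2}\log(1/\varepsilon)$ rounds.

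### 4.4 Convergence from every starting point

**Proposition 4.2.** *Let $B$ be a convex $R$-smooth solid, let $A$ be closed, and let $c\in A$. Suppose that $B$ contains the closed ball of radius $r>0$ about $c$, that $A$ lies in the closed ball of radius $\rho>0$ about $c$, and that*

$$2\rho+\rho^2/r\le R/20.$$

*Then every DRA sequence is bounded and satisfies the conclusions of Theorem 4.1. If $A$ and $B$ are tame, every DRA sequence has finite length.*

*Proof.* Put $m_n=z_n-b_n$. Then $x_{n+1}-x_n=w_n-m_n$ and $x_{n+1}=a_n-m_n=b_n-w_n$. These relations give

$$\|x_{n+1}-c\|^2+\|x_{n+1}-x_n\|^2=\|x_n-c\|^2+2\langle w_n,a_n-c\rangle-2\langle m_n,b_n-c\rangle.$$

Since $\|x_n-a_n\|\le\|x_n-c\|$, we have $2\langle w_n,a_n-c\rangle\le\|a_n-c\|^2\le\rho^2$. Convexity of $B$ gives $\langle m_n,b_n-c\rangle\ge rd_n$.

Let $M=\rho+\rho^2/r$. If $\|x_{n+1}-c\|>M$, then $d_n>\rho^2/r$, and hence $\|x_{n+1}-c\|^2\le\|x_n-c\|^2-\rho^2$. Consequently $\|x_n-c\|\le M$ for all large $n$. For these $n$,

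$$d_n\le\|z_n-c\|\le\rho+\|w_n\|\le\rho+M\le R/20.$$

Now apply Theorems 4.1 and 4.3. ∎

### 4.5 Necessity of the ball condition

We use the following result of Federer [15, Theorem 4.8(7)]. Suppose that every point at distance less than $\rho$ from a closed set $C$ has a unique nearest point in $C$. Then every unit vector $\nu\in N_C(c)$ satisfies

$$\langle\nu,c'-c\rangle\le\frac{\|c'-c\|^2}{2\rho}\qquad(c'\in C). \tag{4.5}$$

Equivalently, the open ball of radius $\rho$ about $c+\rho\nu$ misses $C$.

**Theorem 4.5.** *Let $R>0$, and let $B\ne X$ be a nonempty closed set that is not an $R$-smooth solid. Then there are a two-point set $A$, not necessarily meeting $B$, and a DRA sequence of exact period two with $d_n\le3R$ for all $n$. All projections along this sequence are unique.*

*Proof.* We first describe a family of cycles. Suppose that $P_B(b_i+m_i)=\{b_i\}$ for $i=1,2$, and that $\|m_1\|=\|m_2\|$. Put

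$$\beta=b_1-b_2,\qquad\gamma=m_1-m_2,\qquad p=\tfrac13(\beta+2\gamma),$$

$$a_1=\tfrac12(b_1+b_2+p),\qquad a_2=a_1-p,\qquad x_1=a_2-m_2,\qquad x_2=a_1-m_1.$$

Then $2a_i-x_i=b_i+m_i$ and $x_1-x_2=(\gamma-\beta)/3$. For $A=\{a_1,a_2\}$, we have $P_A(x_i)=\{a_i\}$ for both $i$ provided that

$$\|p\|^2<2\langle p,m_1\rangle\quad\text{and}\quad\|p\|^2<-2\langle p,m_2\rangle.$$

Since $\gamma\perp m_1+m_2$, these two inequalities are equivalent to

$$3|\langle\beta,m_1+m_2\rangle|<\langle\beta+2\gamma,\gamma-\beta\rangle. \tag{4.6}$$

Thus (4.6) implies that $x_1\ne x_2$ and that DRA exchanges these two points, with $d_n=\|m_1\|$.

**Case 1.** Some $z$ with $\operatorname{dist}(z,B)<4R$ has two nearest points $b_1\ne b_2$.

Take $m_i=\frac34(z-b_i)$. Then $P_B(b_i+m_i)=\{b_i\}$. The left side of (4.6) is zero, and the right side is $\frac78\|\beta\|^2$. This gives the cycle.

In the remaining cases there is no such $z$, so (4.5) holds for $B$ with $\rho=4R$.

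**Case 2.** There are unit vectors $\nu_i\in N_B(b_i)$ with $R\|\nu_1-\nu_2\|>\|b_1-b_2\|$.

Take $m_i=3R\nu_i$. Then $P_B(b_i+m_i)=\{b_i\}$ and $\|\gamma\|>3\|\beta\|$. By (4.5), both $\langle m_2,\beta\rangle$ and $-\langle m_1,\beta\rangle$ are at most $\frac38\|\beta\|^2$. Since $m_1+m_2=2m_2+\gamma=2m_1-\gamma$,

$$3|\langle\beta,m_1+m_2\rangle|\le3\|\beta\|^2+3\|\beta\|\|\gamma\|<2\|\gamma\|^2-\|\beta\|\|\gamma\|-\|\beta\|^2.$$

So (4.6) holds again.

**Case 3.** All unit proximal normals satisfy $R\|\nu_1-\nu_2\|\le\|b_1-b_2\|$.

We show that $B$ is then an $R$-smooth solid, contrary to the hypothesis. Given $b\in\partial B$, project points of $X\setminus B$ that tend to $b$, and pass to a subsequential limit in (4.5). This gives a unit proximal normal $\nu(b)$ and the outer ball at $b$. By the assumption of this case, $\nu(b)$ is unique.

Let $0<t=\operatorname{dist}(y,\partial B)<R$. If $y\notin B$, its nearest point in $\partial B$ is unique, because Case 1 is excluded. If $y\in B$ and $b,b'$ are nearest points of $\partial B$, tangency with the outer balls gives $y=b-t\nu(b)=b'-t\nu(b')$. Then $\|b-b'\|\le(t/R)\|b-b'\|$, so $b=b'$. Hence (4.5) also holds for $C=\partial B$ with $\rho=R$.

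For $b,b'\in\partial B$,

$$\langle-\nu(b),b'-b\rangle=\langle\nu(b'),b-b'\rangle+\langle\nu(b)-\nu(b'),b-b'\rangle\le\frac2R\|b-b'\|^2.$$

Thus $-\nu(b)\in N_{\partial B}(b)$, and the open ball of radius $R$ about $b-R\nu(b)$ misses $\partial B$. This ball cannot lie outside $B$, since $-\nu(b)$ would then be a second unit proximal normal to $B$. So it lies in $B$, as required. ∎

Theorems 4.1 and 4.5 combine to give a characterization.

**Corollary 4.1.** *For a nonempty closed set $B\ne X$, the following are equivalent.*

1. *$B$ is an $R$-smooth solid for some $R>0$.*
2. *There is a $\delta>0$ such that, for every nonempty closed $A$, every DRA sequence with $\sup d_n\le\delta$ satisfies $x_{n+1}-x_n\to0$.*
3. *There is a $\delta>0$ such that no two-point set $A$ gives a DRA sequence of exact period two with $\sup d_n\le\delta$.*

## 5 Appendix

We show that neither the smoothness of $B$ nor the tameness of $A$ can be omitted from Theorem 4.2.

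**Proposition 5.1.** *Let $B$ be the solid convex cone*

$$B=\Big\{(y,h)\in\mathbb R^2\times\mathbb R:\sqrt{y_1^2+4y_2^2}\le h\Big\}.$$

*There is a compact semialgebraic set $A$ containing $0$ such that every neighborhood of $0$ contains a DRA cycle of exact period two whose shadows lie outside $B$.*

*Proof.* For small $t\ge0$, define

$$\beta_2=t^2\sqrt{\frac{1-t^2}{(1-2t^2)(1-6t^2)}},\qquad\beta_1=\sqrt{t^2-4\beta_2^2},\qquad\beta=(\beta_1,\beta_2),$$

$$q=\big(-t^2\beta_1,(1-4t^2)\beta_2\big),\qquad p=\beta+2q,\qquad k=1-3t^2.$$

These functions of $t$ are semialgebraic and extend analytically across $0$. Substitution gives

$$\beta_1^2+4\beta_2^2=t^2,\qquad\|q\|^2=t^4,\qquad\beta+3q=k(\beta_1,4\beta_2), \tag{5.1}$$

$$p=\big(t+O(t^3),\,3t^2+O(t^4)\big),\qquad q=\big(-t^3+O(t^5),\,t^2+O(t^4)\big).$$

Put

$$a_\pm(t)=(\pm p,t),\qquad b_\pm(t)=(\pm\beta,t),\qquad x_\pm(t)=(\pm q,(1+k)t).$$

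Let $A$ be the union of the arcs $a_+([0,t_0])$ and $a_-([0,t_0])$, with $t_0$ small, and let $0<t\le t_0$. We have $x_\pm+b_\pm-a_\pm=x_\mp$, and the distinct points $x_\pm$ tend to $0$ with $t$. By the symmetry $(y,h)\mapsto(-y,h)$, it suffices to check the projections for the sign $+$.

By (5.1),

$$2a_+-x_+-b_+=k(\beta_1,4\beta_2,-t).$$

This is an outer normal to $B$ at $b_+$, so $P_B(2a_+-x_+)=\{b_+\}$. Its inner product with $a_+-b_+$ is $2\langle\beta+3q,q\rangle=6t^4+O(t^6)>0$, so $a_+\notin B$.

From (5.1) and the definition of $q$,

$$\langle\beta+3q,\beta'\rangle=kt,\qquad\langle\beta,q'\rangle-\langle q,\beta'\rangle=-2t^3,\qquad\langle q,q'\rangle=2t^3.$$

Hence $\langle p-q,p'\rangle=\langle\beta+q,\beta'+2q'\rangle=kt$, that is, $\langle a_+-x_+,a_+'\rangle=0$. On $[0,t_0]$, the function $\xi\mapsto\|a_+(\xi)-x_+(t)\|^2$ has second derivative $4+O(t_0)$. Its unique minimizer is therefore $\xi=t$, and its minimum is $2t^2+O(t^4)$.

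On the other arc,

$$\|a_-(\xi)-x_+(t)\|^2=\|a_+(\xi)-x_+(t)\|^2+4\langle p(\xi),q(t)\rangle.$$

For $\xi\ge t/2$, the last term is positive by the expansions of $p$ and $q$. For $\xi<t/2$, the third coordinate alone contributes at least $(\frac32-3t^2)^2t^2$, which exceeds the minimum above. Thus $P_A(x_+)=\{a_+\}$. ∎

**Proposition 5.2.** *Let $B=\mathbb R\times(-\infty,0]$ and $A=\{0\}\cup\{p_j:j\ge1\}$, where $p_j=(2^{-j},8^{-j})$. Every DRA sequence starting at some $p_k$ is unbounded.*

*Proof.* We have $x_1=(2^{-k},0)$. Suppose that $x_n=(2^{-j},-h)$ with $0\le h\le2^j$. The origin is farther from $x_n$ than $p_{j+1}$, and each $p_i$ with $i<j$ is farther than $p_j$. So $a_n=p_i$ for some $i\ge j$, and

$$x_{n+1}=(2^{-i},-h-8^{-i}).$$

If $i=j$, comparison with $p_{j+1}$ gives $h\le2^j/7$. If $i>j$, comparison with $p_j$ gives $h\ge2^j/8-1$. In both cases $h+8^{-i}\le2^i$, so $x_{n+1}$ has the same form as $x_n$.

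While the index stays equal to $j$, the depth $h$ grows by $8^{-j}$ at each step, so the index must eventually increase. It therefore increases infinitely often, and $h\to\infty$. ∎
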